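# False Stops in the Knapsack Table

Claude

*Autonomous unpublished manuscript*

## 1 Foreword

Landa's report *Optimizing the Knapsack Problem* [L] finds the exact point at which the table of an unlimited-supply knapsack problem becomes periodic. It remarks in passing (Sections 5.1 and 5.2) that a repeated period does not prove that this point has been reached, because the gains may pause and later resume. We call such a premature repetition a *false stop*, and ask how far the report's analysis can be extended from the true stop to the false ones.

For any fixed number of item types, known tools locate the true stop in time polynomial in the binary length of the input. For false stops we prove the following, again with numbers written in binary:

- With **five** item types, it is NP-complete to decide whether the table has a false stop.
- With **four** item types, it is NP-complete to decide whether a given range of the table contains one, and #P-complete to count them there.
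- With at most **three** item types, all of these questions can be answered in polynomial time.

The question without a range remains open for exactly four types.

## 2 Acknowledgements

Gains, stop points and the remark that prompted this work come from [L]; see also [HLS].

The closest earlier work is that of Nguyen and Pak [NP], and two of their ideas are used here. One is to choose the terms of a continued fraction so that its convergents have prescribed residues. The other is to describe the resulting chain of points by lattice-free parallelograms.

The encoding of a formula by forbidden residues is due to Stockmeyer and Meyer [SM]. Packing several constraints into the digits of one weight is a standard device. The slicing of flat polytopes in Section 10 follows Kannan [K] and Eisenbrand and Shmonin [ES].

## 3 Introduction

The problem we study can be put as follows:

> Several types of items are available in unlimited supply, each with a positive integer weight and value. Tabulate the best total value for every knapsack capacity. Does the table ever repeat itself for one whole period, and then depart from the pattern?

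Gilmore and Gomory [GG] showed that the table is eventually periodic: raising the capacity by the weight $w_1$ of the densest item just adds one copy of that item. Landa's algorithm finds the last exception in $O(Nw_1)$ steps, where $N$ is the number of types.

When $N$ is fixed, the familiar questions about knapsacks no longer need pseudo-polynomial time. The optimum [Le], the Frobenius number [K], the number of unreachable weights [BW] and the largest integrality gap [ES] can all be computed in polynomial time.

Nguyen and Pak [NP] showed that fixed dimension does not always help. Sentences of the form $\exists\forall\exists$ with five integer variables and ten linear inequalities are NP-complete. Their applications to optimization use a quadratic objective and specially built polytopes with up to 18 or 38 facets. We know of no earlier hardness result about the table of optimal values of an ordinary knapsack with a bounded number of types.

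So can the pauses in that table be found as efficiently as its last change?

### 3.1 Note

Two versions of the question should be kept apart. The *general* false stop problem asks whether the table has a false stop anywhere. The *particular* false stop problem asks whether it has one in a range that is given, in binary, as part of the input.

## 4 Intuition

### 4.1 Definitions and assumptions

We use the following terms:

- $w_i, v_i$ – the weight and value of type $i$. Type 1 has the highest density $v_i/w_i$. As in [L], an item of this type is a Most Valuable Item, or MVI.
- *Packing* – a finite multiset $x$ of items, with total weight $w(x)$ and total value $v(x)$.
- $V(b)$ – the highest value of a packing of weight at most $b$.
- *Gain* at $b$ – the number $V(b)-\lfloor b/w_1\rfloor v_1$. The gain *changes* at $b\ge w_1$ if $V(b)>V(b-w_1)+v_1$. The last change is the general stop point of [L].
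- *Row* $q$ – the capacities $qw_1,\dots,qw_1+w_1-1$. A packing *lies* in the row that contains its weight.
- *Fresh row* – row 0, or any row in which the gain changes. Every other row has exactly the gains of the row before it.
- *False stop* – a row that is not fresh, although some later row is.
- $\|s\|$ – the distance from $s$ to the nearest integer.
- *Width* of a polytope along a vector $\alpha$ – the difference between the maximum and the minimum of $\alpha\cdot h$ over its points $h$, or 0 if it is empty. The *lattice width* is the least width along a nonzero integer vector.

The set $\mathbb N$ includes 0. We take three published results for granted.

1. **Counting** (Barvinok and Woods [BW] and Woods, as stated in [NP, Theorem 1.9]). Let $\Phi(x,y)$ be a Boolean combination of a fixed number of integer linear inequalities in a fixed number of integer variables. The number of $y$ for which some $x$ satisfies $\Phi$ can be computed in polynomial time.
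2. **Flatness** (Khinchin; see [ES, Section 2]). There is an integer $\omega$ such that every rational polytope in $\mathbb R^2$ or $\mathbb R^3$ without an interior integer point has lattice width at most $\omega$.
3. **Directions** [ES, Lemma 3.2]. Let $A$ be a rational matrix with a fixed number of columns, such that $Ah\le0$ forces $h=0$. In polynomial time one can list primitive integer vectors so that every nonempty polytope $\{h:Ah\le b\}$ attains its lattice width along one of them.

The hardness proofs use none of the three.

### 4.2 The goal

**Theorem 1.** *Given a 3-CNF formula and an integer $L\ge1$ in binary, one can construct in polynomial time five item types, one of them strictly denser than the others, with the following properties.*

- *If the formula is unsatisfiable, the table has no false stop.*
- *If it is satisfiable, some $L$ consecutive rows are all false stops.*

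*For every fixed $N\ge5$, the general false stop problem is NP-complete.*

**Theorem 2.** *For every fixed $N\ge4$, the particular false stop problem is NP-complete, and counting the false stops in a given range of rows is #P-complete.*

**Theorem 3.** *For $N\le3$, the false stops in a given range of rows can be counted in polynomial time.*

How can a handful of items hold a whole formula? A row is fresh when it contains a packing that cannot be traded for one with an MVI. For two suitable item types, the packings that admit no trade form a staircase. A continued fraction can give that staircase as many steps as we like, and each step will forbid one residue class.

The main obstacle is that a staircase is closed downwards. The construction of [NP] selects only the points *on* a chain. A knapsack brings along every point *below* it, and we must control the weights of all of them. Section 7 does this with two continued fractions that differ in their first term.

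## 5 Rows

### 5.1 Irreplaceable packings

A *replacement* for a packing $x$ is a packing that contains an MVI, weighs at most $w(x)$, and is worth at least $v(x)$. A packing with no replacement is *irreplaceable*.

An irreplaceable packing contains no MVI, and all of its sub-packings are irreplaceable. It also has fewer than $w_1$ items. Indeed, among any $w_1$ items some nonempty subset has weight divisible by $w_1$, and that subset can be traded for MVIs.

**Lemma 1.** *A row is fresh if and only if an irreplaceable packing lies in it. In particular, every fresh row has index less than $\max_i w_i$.*

The empty packing handles row 0, so let $q\ge1$. For $b\ge w_1$, the number $V(b-w_1)+v_1$ is the best value of a packing that has weight at most $b$ and contains an MVI. So if $x$ is irreplaceable and lies in row $q$, the gain changes at $w(x)$.

Conversely, suppose the gain changes at a capacity $b$ of row $q$, and let $x$ be optimal for $b$. Then $x$ is irreplaceable and $v(x)>qv_1$. No item is denser than the MVI, so $qw_1<w(x)\le b$. ∎

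### 5.2 The last change

The next lemma is a routine use of the Counting result.

**Lemma 2.** *For fixed $N$, one can decide in polynomial time whether the gain changes in a given interval of capacities $b\ge w_1$.*

Count the integer pairs $(b,v)$, with $b$ in the interval and $v\ge0$, for which some packing has weight at most $b$ and value at least $v$. Count them again with the packing required to contain an MVI. The counts differ exactly when the gain changes somewhere in the interval. ∎

Binary search now finds the general stop point, and we can test whether a given row is a false stop. So for fixed $N$ both decision problems are in NP, and the counting problem is in #P.

Extra types of weight greater than $w_1$ and value $v_1$ do not affect the table. It is therefore enough to prove hardness for exactly five and exactly four types, and to give an algorithm for exactly three.

## 6 Staircases

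Take integers $k_1,\dots,k_n\ge2$, and define two sequences by the following rules, where $1\le j\le n$:

$$y_0=0,\qquad y_1=1,\qquad y_{j+1}=k_jy_j-y_{j-1},$$

$$z_{n+1}=0,\qquad z_n=1,\qquad z_{j-1}=k_jz_j-z_{j+1}.$$

The $y_j$ increase strictly and the $z_j$ decrease strictly. Consecutive $z_j$ are coprime, and $y_{j+1}\ge(k_j-1)y_j$.

The points $C_j=(y_j,z_j)$ satisfy $C_{j-1}+C_{j+1}=k_jC_j$. Hence the determinant

$$M=y_{j+1}z_j-y_jz_{j+1}=z_0=y_{n+1}$$

is the same for all $0\le j\le n$. Every two consecutive points form a basis of the lattice generated by $C_0=(0,M)$ and $C_1=(1,z_1)$, which is

$$\Lambda=\{(y,z)\in\mathbb Z^2: z\equiv z_1y \pmod M\}.$$

We need one more term:

- *Staircase* of a lattice – the set of $(y,z)\in\mathbb N^2$ for which $[0,y]\times[0,z]$ contains no lattice point except the origin.

The following description is classical.

**Lemma 3.** *The staircase of $\Lambda$ consists of the integer points of the boxes $[0,y_{j+1})\times[0,z_j)$, $0\le j\le n$.*

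The cones spanned by consecutive $C_j$ cover the quadrant. So every nonzero lattice point of the quadrant is a nonnegative integer combination of two consecutive $C_j$, and dominates one of them in both coordinates. The staircase therefore consists of the points that dominate no $C_j$.

A point of one of the boxes clearly dominates none. Conversely, suppose $(y,z)$ dominates none, and take the largest $j$ with $y_j\le y$. Then $z<z_j$, so $j\le n$ and the point lies in box $j$. ∎

## 7 Sieves

### 7.1 Definition

For positive integers $a,c,M,D$, let $\Sigma$ be the staircase of the lattice $\{(y,z): D\mid ay+cz\}$. Their *sieve* is the set

$$X=\{ay+cz+Mt:\ (y,z)\in\Sigma,\ t\in\mathbb N\}.$$

Four numbers describe a sieve, yet it can imitate any number of periodic conditions.

**Lemma 4.** *Let rationals $\theta_j,\rho_j$ ($1\le j\le n$), an integer $W\ge1$ and a power of two $\delta\le1/64$ be given. In polynomial time one can find positive integers $a,c,M,D,K$, with $D$ odd, $D>W$ and $\gcd(M,D)=1$, whose sieve has the following properties. In (a) and (b), $T$ is any integer with $T\equiv K\pmod M$ and $T\ge(a+c)D+W$, and $i$ is any integer in $[0,W]$.*

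- *(a) If $\|\theta_ji-\rho_j\|\le\delta$ for some $j$, then $T-i\in X$.*
- *(b) If $T-i\in X$, then $\|\theta_ji-\rho_j\|\le17\delta$ for some $j$.*
- *(c) If $\theta_1=1/g$ for an integer $g$ with $1/\delta\le g\le W$, then any $2g+1$ consecutive integers, all at least $(a+c)D$, include a member of $X$.*

The proof takes the rest of this section.

### 7.2 The construction

1. Put $K=W/\delta$. Let $P$ be the least power of two with $P\ge2K/\delta$, and put $R=P/\delta$.
2. Choose $\eta_j\in[\theta_j,\theta_j+1/K)$ with $\eta_jK\equiv\rho_j+3\delta\pmod 1$. Choose an odd integer $h_j$ with $|h_j/P-\eta_j|\le1/P$. Put $h_{n+1}=-1$.
3. Choose in turn $k_1\in(R+8P,R+9P]$ and $k_2,\dots,k_n\in(R,R+P]$ so that the sequence of Section 6 satisfies
$$h_1y_j\equiv h_j\pmod P\qquad(1\le j\le n+1).$$
This holds for $j=1$. If it holds for $j$, then $y_j$ is odd, so the choice of $k_j$ can give $y_{j+1}$ any residue modulo $P$. Put $M=y_{n+1}$, which is odd.
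4. Repeat Section 6 with $\hat k_1=k_1-R$ in place of $k_1$, keeping the other terms. This gives new numbers $\hat y_j$, but the same $z_1,\dots,z_{n+1}$. Let $D$ be the new determinant. Then $D=\hat y_{n+1}=M-Rz_1$.
5. Since $R$ is a power of two and $\gcd(z_1,M)=1$, the number $D$ is odd and coprime to $M$. Also $D\ge\hat k_1>8P>W$. Choose $a,c\in[1,MD]$ with
$$a\equiv Pz_1,\quad c\equiv-P\pmod M,\qquad\qquad a\equiv z_1,\quad c\equiv-1\pmod D.$$

Since $M\le(R+9P)^n$, all these numbers have polynomial length.

By Lemma 3, applied to the new sequences, $\Sigma$ consists of the integer points of these boxes:

$$\text{box }0=\{0\}\times[0,D),\qquad \text{box }j=[0,\hat y_{j+1})\times[0,z_j)\quad(1\le j\le n).$$

### 7.3 Estimates

For $1\le j\le n$ we have $y_j\le y_{j+1}/R$. The determinant formula then gives

$$y_j\le\delta y_{j+1},\qquad M\le y_{j+1}z_j\le2M,\qquad y_jz_j\le 2M/R\le\delta M.\tag{1}$$

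Next we compare the two sequences. Put

$$\lambda=\frac{\hat k_1-1}{k_1-1}\ge\frac{8\delta}{1+9\delta}\ge7\delta,\qquad\lambda'=\frac{\hat k_1}{k_1}\le9\delta.$$

Suppose a sequence has $s_2\ge\max(s_1,0)$ and $s_{j+1}=k_js_j-s_{j-1}$ for $j\ge2$. By induction it is nondecreasing, and so it is nonnegative from $s_2$ on. This applies to $\hat y_j-\lambda y_j$, which starts with $1-\lambda,\,1-\lambda$. It also applies to $\lambda'y_j-\hat y_j$, which starts with $\lambda'-1,\,0$. Hence

$$7\delta y_{j+1}\le\hat y_{j+1}\le9\delta y_{j+1}\quad(1\le j\le n),\qquad\text{and so}\qquad D\le9\delta M.\tag{2}$$

### 7.4 Boxes and arcs

By step 3, the number $\nu=(1+h_1M)/P$ is an integer, and $P\nu\equiv1\pmod M$. For $1\le j\le n$ define

$$\varphi_j=\frac{\nu y_j}{M},\qquad\sigma_j(y,z)=\frac{z_jy-y_jz}{M}.$$

If $\xi\equiv ay+cz\pmod M$, then $\nu\xi\equiv z_1y-z\pmod M$. Since $z_1y_j\equiv z_j\pmod M$, it follows that

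$$\varphi_j\xi\equiv\sigma_j(y,z)\pmod 1.\tag{3}$$

By (1) and (2), on box $j\ge1$ we have $-\delta\le\sigma_j\le18\delta$. On box 0 we have $-9\delta\le\sigma_1\le0$. Therefore

$$\xi\in X\quad\Longrightarrow\quad\|\varphi_j\xi-3\delta\|\le15\delta\ \text{ for some }j.\tag{4}$$

Does each box also fill an arc? It does:

$$\xi\ge(a+c)D\ \text{ and }\ \|\varphi_j\xi-3\delta\|\le3\delta\quad\Longrightarrow\quad\xi\in X.\tag{5}$$

To see this, take any integer point with $ay+cz\equiv\xi\pmod M$. One exists because $c$ is invertible modulo $M$. Adding a point of $\Lambda$ preserves the congruence, and we have $\sigma_j(C_{j+1})=1$ and $\sigma_j(C_j)=0$.

By (3), adding a multiple of $C_{j+1}$ brings $\sigma_j$ into $[0,6\delta]$. Adding a multiple of $C_j$ then brings $z$ into $[0,z_j)$. Now (1) and (2) give

$$0\le y=\frac{\sigma_jM+y_jz}{z_j}<6\delta y_{j+1}+y_j\le7\delta y_{j+1}\le\hat y_{j+1}.$$

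So $(y,z)$ lies in box $j$. Both coordinates are less than $D$, so $\xi-ay-cz$ is a nonnegative multiple of $M$. This proves (5).

### 7.5 The window

We have $\varphi_j=h_1y_j/P+y_j/(PM)$. By steps 2 and 3,

$$\varphi_j\equiv\eta_j+\varepsilon_j\pmod 1,\qquad\text{where } |\varepsilon_j|\le2/P\le\delta/K.$$

Since $\varphi_jM$ is an integer and $T\equiv K\pmod M$,

$$\varphi_j(T-i)-3\delta\equiv\rho_j-\theta_ji+\big[\varepsilon_j(K-i)-(\eta_j-\theta_j)i\big]\pmod 1.$$

The bracket has absolute value at most $\delta+W/K=2\delta$. So (5) gives (a), and (4) gives (b).

In the situation of (c), we have $|\eta_1+\varepsilon_1-1/g|\le2/K\le1/(2g)$. Modulo 1, the number $\varphi_1\xi$ thus advances with $\xi$ in equal steps of size between $1/(2g)$ and $2\delta$. In $2g$ steps it completes a full turn, so it lands in $[0,6\delta]$ at least once. Then (5) applies. ∎

## 8 Reduction, take one

We first build four item types whose table imitates a formula in one range of rows.

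### 8.1 Forbidden residues

We recall the encoding of [SM]. Take a nonempty 3-CNF formula in which no clause repeats a variable. Assign the first few odd primes to its variables, and let $\Pi$ be their product.

Modulo each of these primes, forbid all residues except 0 and 1, which stand for false and true. For each clause, forbid the one residue that falsifies it, modulo the product of the primes of its variables.

This gives polynomially many forbidden classes $r_l \bmod m_l$, with $0\le r_l<m_l$ and $m_l\mid\Pi$. The largest modulus $\mu$ is polynomial in the length of the formula. Call an integer a *survivor* if it lies in no forbidden class. By the Chinese remainder theorem, the survivors in $[0,\Pi)$ correspond one-to-one to the satisfying assignments.

In Sections 8 and 9, $\delta$ is the largest power of two with $\delta\le1/(68\mu)$.

### 8.2 Four types

Apply Lemma 4 with $\theta_l=1/m_l$, $\rho_l=r_l/m_l$ and $W=\Pi$. Choose the least $T\ge(a+c)D+W$ with $T\equiv K\pmod M$ and $T\equiv-1\pmod D$. The number $\|(i-r_l)/m_l\|$ is either 0 or greater than $17\delta$. So for $0\le i<\Pi$,

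$$T-i\notin X\iff i\text{ is a survivor.}\tag{6}$$

Put $B=2(T+M)+1$ and $U=4B^2$. The MVI has $w_1=v_1=UD$. Write $x=(y,z,t)$ for the numbers of items of the other three types, and define these types by the linear forms

$$\xi=ay+cz+Mt,\qquad d=Bt-y,\qquad e=2(Bt+z),$$

$$w(x)=U(D+1)\xi-d,\qquad v(x)=U(D+1)\xi-e.$$

Each of the three types has weight at least $w_1$, positive value, and density less than 1.

Call a packing *light* if it weighs less than $Bw_1$. A light packing has fewer than $B$ items, so it has $|d|<U/4$ and $0\le e<U/2$.

**Lemma 5.** *A light packing $(y,z,t)$ is irreplaceable if and only if $(y,z)\in\Sigma$.*

Suppose that $k\ge1$ MVIs together with $x'=(y',z',t')$ form a replacement. It is light as well, so $d$ and $e$ each change by less than $U$. The comparisons of weight and of value therefore force

$$(D+1)\xi'+Dk=(D+1)\xi,\qquad d'\ge d,\qquad e'\le e.$$

All counts are less than $B$. So $d'\ge d$ gives $t'\ge t$, and $e'\le e$ gives $t'\le t$. Hence $t'=t$, $y'\le y$ and $z'\le z$.

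Put $u=(u_y,u_z)=(y-y',z-z')$. Then $(D+1)(au_y+cu_z)=Dk$. So $u\ne0$ and $D\mid au_y+cu_z$, which means that $(y,z)\notin\Sigma$.

Conversely, if $(y,z)\notin\Sigma$, take such a $u$. Removing it and adding $(D+1)(au_y+cu_z)/D$ MVIs gives a replacement. ∎

### 8.3 Reading the rows

For a light packing, $w(x)/w_1$ differs from $\xi+\xi/D$ by less than $1/(4D)$. Put $\kappa=\lfloor T/D\rfloor$, and recall that $T\equiv-1\pmod D$ and $\Pi<D$.

A light packing with $\xi=T-i$, where $0\le i<\Pi$, therefore lies in row $T+\kappa-i$. One with $\xi>T$ lies after all of these rows, and one with $\xi\le T-\Pi$ lies before them. Every packing that lies in these rows is light.

By Lemmas 1 and 5 and by (6), row $T+\kappa-i$ fails to be fresh exactly when $i$ is a survivor. The packing $(0,0,\lfloor T/M\rfloor+1)$ is light and irreplaceable, and it lies in a later row.

So the number of false stops among rows $T+\kappa-\Pi+1,\dots,T+\kappa$ equals the number of satisfying assignments. **This proves Theorem 2.** ∎

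## 9 The reduction

The table just built may have many false stops outside the chosen range. To remove them, we cut the table off above the range and fill in the rows below it. One more item type is enough for both.

### 9.1 The filler

Let $a,c,M,D,E,T$ be positive integers such that

$$a,c,M\le T,\qquad E<D\le ET,\qquad\gcd(D,E)=1.\tag{7}$$

Put $\Gamma=D/E$, $B=ET+1$ and $U=2B^3$. The MVI now has $w_1=v_1=U$. Write $x=(y,z,t,f)$ for the numbers of items of the other four types, the last of which is the *filler*. Define these types by

$$\xi=ay+cz+Mt,\qquad\psi=E\xi+Df,$$

$$d=B^2\psi+Bt-y,\qquad e=2(B^2\psi+Bt+z),$$

$$w(x)=U(\xi+f)-d,\qquad v(x)=U(\xi+f)-e.$$

For $x\ne0$ we have $0<2d\le e$. Every count is at most $\psi$, so $e<U$ holds exactly when $\psi<B$. By (7), this is the case for each single item. So the four types have positive weights and values, and densities less than 1.

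**Lemma 6.** *The packing $x$ is irreplaceable if and only if $(y,z)\in\Sigma$ and $\xi+\Gamma f\le T$. Consequently, the fresh rows are the rows $m-1$, where $m$ is a positive member of*

$$Z=\{\xi+f:\ \xi\in X,\ f\in\mathbb N,\ \xi+\Gamma f\le T\}.$$

The condition $\xi+\Gamma f\le T$ says that $\psi<B$. Suppose first that it fails. Then $U\lceil d/U\rceil\le\max(U,2d)\le e$. Take $k=\xi+f-\lceil d/U\rceil$. We get $w(x)\ge kU\ge v(x)>0$, so $k\ge1$, and $k$ MVIs replace $x$.

Now suppose that $\psi<B$ and that $x$ has a replacement. Choose one with the largest number $k$ of MVIs. Its remaining part $x'$ is irreplaceable, so $\psi'<B$. Thus $d,d',e,e'$ all lie in $[0,U)$, and the comparisons of weight and of value force

$$k+\xi'+f'=\xi+f,\qquad d'\ge d,\qquad e'\le e.$$

The two inequalities say that, in lexicographic order,

$$(\psi',t',-y')\ge(\psi,t,-y)\qquad\text{and}\qquad(\psi',t',z')\le(\psi,t,z).$$

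Hence $\psi'=\psi$, $t'=t$, and $u=(y-y',z-z')\ge0$. With $s=au_y+cu_z$ we obtain

$$D(f'-f)=Es,\qquad k=s-Es/D.$$

So $D\mid s$ and $u\ne0$, which means that $(y,z)\notin\Sigma$.

Conversely, suppose $(y,z)\notin\Sigma$, and take such a $u$. Remove it, and add $Es/D$ fillers and $s-Es/D\ge1$ MVIs. The weight falls by $u_y$ and the value rises by $2u_z$, so this is a replacement.

Finally, an irreplaceable $x\ne0$ has $0<d<U$, so it lies in row $\xi+f-1$. Row 0 is accounted for because $1\in Z$. Lemma 1 completes the proof. ∎

Notice what the filler does. A member of $X$ at distance $h$ below $T$ is stretched into an interval of length $\lfloor h/\Gamma\rfloor$. Gaps far below $T$ get filled, while gaps close to $T$ remain.

### 9.2 The parameters

Given the formula and $L$, form the forbidden classes of Section 8.1 and proceed as follows.

1. Put $H=4L/\delta$, $\Gamma_0=2\Pi H$, $G=2H\mu$ and $W=2\Gamma_0G$.
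2. For each forbidden class $r_l\bmod m_l$ and each integer $g$ with $|g|\delta\le1/(2m_l)$, form the pair
$$\theta=\frac1{Hm_l},\qquad\rho=\frac{r_l}{m_l}+g\delta.$$
There are polynomially many pairs, because $1/\delta<136\mu$.
3. Apply Lemma 4 to these pairs, obtaining $a,c,M,D,K$.
4. Let $E$ be the power of two with $\Gamma_0\le D/E<2\Gamma_0$. It is an integer because $D>W\ge\Gamma_0$.
5. Let $T$ be the least integer with $T\equiv K\pmod M$ and $T\ge M+2\Gamma_0\big((a+c)D+G\big)$.
6. Output the five types of Section 9.1.

This takes polynomial time. The conditions (7) hold, with $\gcd(D,E)=1$ because $D$ is odd. Also $T\ge(a+c)D+W$.

For each $l$, the arcs of radius $\delta$ around the chosen $\rho$ cover the arc of radius $1/(2m_l)$ around $r_l/m_l$. Moreover, $17\delta m_l\le1/4$. So Lemma 4 gives the following, where $i$ is an integer in $[0,W]$:

- (A) If $i/H$ is within $1/2$ of a forbidden integer, then $T-i\in X$.
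- (B) If $T-i\in X$, then $i/H$ is within $3/4$ of a forbidden integer.
- (C) For every integer $m\ge(a+c)D+G$, the interval $[m-G,m]$ meets $X$.

### 9.3 Unsatisfiable formulas

In this case every integer is forbidden. We claim that every integer $m\in[0,T]$ belongs to $Z$.

- If $m\ge T-W$, then $m\in X$ by (A).
- If $(a+c)D+G\le m<T-W$, then (C) gives $m=\xi+f$ with $\xi\in X$ and $0\le f\le G$. Here $\xi+\Gamma f\le m+W\le T$.
- If $m<(a+c)D+G$, take $\xi=0$ and $f=m$. Then $\Gamma f\le T$ by step 5.

So the fresh rows are exactly $0,\dots,T-1$, and there is no false stop.

### 9.4 Satisfiable formulas

Choose a survivor $s\in[\Pi,2\Pi)$, and consider the $L$ integers $i$ with $sH\le i<sH+L$. They satisfy $i\le\Gamma_0-2\le W$.

For each of them, $i/H$ lies in $[s,s+1/4)$, so it is more than $3/4$ away from every forbidden integer. By (B), $T-i\notin X$.

Can fillers reach $T-i$? They cannot. A member $\xi+f$ of $Z$ with $f\ge1$ is at most $T-(\Gamma-1)f\le T-\Gamma_0+1<T-i$. So $T-i\notin Z$, and none of the $L$ consecutive rows $T-i-1$ is fresh.

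On the other hand, $r_1$ is forbidden and $r_1<\Pi\le s$. By (A), row $T-r_1H-1$ is fresh, and it comes after those $L$ rows. They are therefore all false stops. **This proves Theorem 1.** ∎

## 10 Three types

With three types, the packings of one row form a one-parameter family. We show that such a family needs only two flat directions, however long the numbers are.

### 10.1 Two directions

**Lemma 7.** *Let $\Delta(q,s)=\{h:Ah\le b_0+qb_1+sb_2\}$ be given by a fixed number of rational inequalities in two or three variables, where $Ah\le0$ forces $h=0$. Let $Q$ be a positive integer. In polynomial time one can split $\{0,\dots,Q\}$ into intervals, and assign two primitive integer vectors to each interval, so that the following holds.*

*If $q$ belongs to the interval, $s\in\{0,\dots,Q\}$, and $\Delta(q,s)$ has no interior integer point, then $\Delta(q,s)$ has width at most $2\omega$ along one of the two vectors.*

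Let $\mathcal F$ be the list provided by the Directions result. Call a pair from $\mathcal F$ *valid* for $q$ if the following holds for every $\beta\in\mathcal F$ and every real $s\in[0,Q]$: whenever $\Delta(q,s)$ has width at most $\omega$ along $\beta$, it has width at most $2\omega$ along a member of the pair. By Flatness, a valid pair does what the lemma requires.

We first show that every $q$ has a valid pair. The $s\in[0,Q]$ with $\Delta(q,s)\ne\emptyset$ form a closed interval $[s_0,s_1]$. If there are none, every pair is valid. Call a point $s$ of this interval *thin* if $\Delta(q,s)$ has width at most $\omega$ along some member of $\mathcal F$. Each width is a continuous, piecewise linear function on $[s_0,s_1]$, so the thin points form a closed set.

If the left half of the interval has thin points, let $s^*$ be the largest, and let $\alpha$ be a direction that makes it thin. For any $s\in[s_0,s^*]$ we can write $s^*=\lambda s+(1-\lambda)s_1$ with $1/2\le\lambda\le1$. By convexity,

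$$\Delta(q,s^*)\supseteq\lambda\Delta(q,s)+(1-\lambda)\Delta(q,s_1).$$

So $\Delta(q,s)$ has width at most $2\omega$ along $\alpha$. Thus one vector serves all thin points of the left half. By symmetry, a second vector serves the right half.

It remains to find the intervals. For a fixed pair and a fixed $\beta$, the condition in the definition of validity is a formula of constant size, made of linear inequalities and real quantifiers. Fourier–Motzkin elimination turns it into a Boolean combination of a constant number of inequalities on $q$.

Cut $[0,Q]$ at all the thresholds obtained from all pairs and all $\beta$, making each threshold a piece of its own. There are polynomially many pieces. On each piece the valid pairs do not depend on $q$, so we find one by testing a single value. ∎

### 10.2 Rows as polytopes

Let $N=3$ and $w_2\le w_3$. If $w_3\le w_1$, then emptying an irreplaceable packing one item at a time visits every earlier row, so there is no false stop. Assume therefore that $w_3>w_1$, and put $Q=w_3$.

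Write $(y,z)$ for the numbers of items of types 2 and 3. By Section 5.1, only rows $q\le Q$ and packings with $y\le Q$ matter.

Let $\Delta(q,y)$ be the polytope of all real $h=(k,u_2,u_3)$ with

$$k\ge0,\qquad kw_1\le w_2u_2+w_3u_3,\qquad kv_1\ge v_2u_2+v_3u_3,$$

$$u_2\le y,\qquad u_3\le\frac{(q+1)w_1-1-w_2y}{w_3}.$$

The corresponding homogeneous system forces $h=0$, so Lemma 7 applies.

Suppose that $(y,z)$ lies in row $q$. Since $w_3>w_1$, the last bound lies in $[z,z+1)$, and for integers it just says $u_3\le z$. So $\Delta(q,y)$ contains the origin, and $(y,z)$ is irreplaceable exactly when $\Delta(q,y)$ has no integer point with $k\ge1$.

### 10.3 A short description

Apply Lemma 7 to $\Delta$. For every vector $\alpha$ that it assigns and every integer $m$ with $|m|\le2\omega$, form the polygon

$$\Delta_{\alpha,m}(q,y)=\Delta(q,y)\cap\{\alpha\cdot h=m,\ k\ge1\}.$$

Identify the integer points of its plane with $\mathbb Z^2$, and apply Lemma 7 to this family too. The common refinement of all the resulting splittings has polynomially many intervals. Fix one of them.

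Let $q$ be in this interval, and let $(y,z)$ lie in row $q$, with $y\le Q$. We claim that $(y,z)$ is irreplaceable if and only if one of the two vectors $\alpha$ of the interval satisfies both of these conditions:

1. Every $h\in\Delta(q,y)$ has $|\alpha\cdot h|\le2\omega$.
2. For each integer $m$ with $|m|\le2\omega$, one of the two vectors $\beta$ assigned to $\Delta_{\alpha,m}$ has the following property. Take unimodular coordinates $(h_1,h_2)$ on the plane, with $h_1$ given by $\beta$. There are integers $n,e_0,\dots,e_{2\omega}$ such that every point of $\Delta_{\alpha,m}(q,y)$ has $n-1<h_1\le n+2\omega$, and, for $0\le j\le2\omega$, those with $h_1=n+j$ have $e_j<h_2<e_j+1$.

The conditions exclude every integer point with $k\ge1$, so they are sufficient.

For necessity, let $(y,z)$ be irreplaceable. An interior integer point of $\Delta(q,y)$ would have $k\ge1$, so there is none. Since the polytope contains the origin, Lemma 7 gives condition 1.

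Each polygon $\Delta_{\alpha,m}(q,y)$ has no integer point, so it has width at most $2\omega$ along one of its two vectors. If it is empty, any integers will do. Otherwise take $n=\lceil\min h_1\rceil$. Its intersection with each line $h_1=n+j$ is convex and has no integer point, so it lies strictly between two consecutive integer values of $h_2$. This gives condition 2.

Now eliminate the real variables $h$ from both conditions by Fourier–Motzkin elimination. By Lemma 1, on our interval the statement "row $q$ is fresh" becomes an existential formula with a constant number of integer variables and linear inequalities.

The Counting result counts the fresh rows in any part of the interval, and we add the counts over all intervals. Lemma 2 supplies the last fresh row, and the false stops are the rows before it that are not fresh. **This proves Theorem 3.** ∎

## 11 Examples

The full reductions produce very long numbers, so we illustrate only the definitions and Lemma 6.

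### 11.1 Case 1

The second example of [L] has weights 5 and 499999, and values 7 and 699998. Its irreplaceable packings consist of zero, one, two or three heavy items. So the fresh rows are 0, 99999, 199999 and 299999. Every other row before 299999 is a false stop.

### 11.2 Case 2

In Section 9.1, take $a=4$, $c=5$, $M=7$, $D=3$, $E=1$ and $T=10$. The five types are:

| Type | MVI | $y$ | $z$ | $t$ | filler |
|---|---|---|---|---|---|
| Weight | 2662 | 10165 | 12705 | 17776 | 2299 |
| Value | 2662 | 9680 | 12098 | 16918 | 1936 |

The staircase is $\{(0,0),(1,0),(2,0),(0,1),(0,2)\}$. Up to 10, the sieve contains 0, 4, 5, 7, 8 and 10. Fillers add 1, 2, 3 and 6, but cannot add 9. So row 8 is the only false stop, and row 9 is the last fresh row.

One item of type $y$ with one of type $z$ nearly makes row 8 fresh, with weight 22870 and value 21778. However, six MVIs with three fillers have weight 22869 and value 21780, and replace it.

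## 12 Conclusions

### 12.1 Characteristics of the bounds

For fixed $N$, the $O(Nw_1)$ computation of the general stop point can be replaced by one that is polynomial in the length of the input. Unless P = NP, the same is possible for the false stops in a given range exactly when $N\le3$.

Theorem 1 also limits stopping rules. Define the *look-ahead* of an instance as one plus its longest run of consecutive false stops. This is the least number of consecutive repeated rows after which it is safe to stop tabulating that instance.

**Corollary.** *There is an $\varepsilon>0$ such that, for five item types, it is NP-hard to approximate the look-ahead within a factor $2^{s^\varepsilon}$, where $s$ is the binary length of the instance.*

For a formula of length $\ell\ge2$, take $L=2^\ell$ in Theorem 1. The instance has length $s\le\ell^{C}$ for a constant $C$, and its look-ahead is either 1 or greater than $2^\ell$. Take $\varepsilon=1/C$. ∎

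All these lower bounds need weights written in binary. By Lemma 1, ordinary tabulation answers every question considered here in pseudo-polynomial time.

### 12.2 Further improvements

We have not settled the general false stop problem for exactly four types. A table that has a fresh row beyond row 0 and no false stop must have a non-MVI item of weight less than $2w_1$. In Section 9 that item is the filler, and the sieve takes three more types. A hardness proof for four types would need a more economical construction. An algorithm would have to handle a two-parameter family of packings in each row, to which Lemma 7 does not apply.
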